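\documentclass[11pt,leqno]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}{Claim}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\Prob}{\operatorname{\mathbf P}}
\newcommand{\vg}{\mathbf g}
\newcommand{\vG}{\mathbf G}
\newcommand{\vp}{\mathbf p}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Optimality for Prediction with Three Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider prediction with expert advice when the gains are chosen by an adversary and the game ends at a geometric time. Gravin, Peres and Sivan found the exact minimax regret, an optimal algorithm and optimal adversaries for three experts. We give a short proof of their theorem, for every value of the stopping probability.

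The proof follows the algorithm along one arbitrary sequence of gains. The regret telescopes in the steps where the gap between the two best experts changes, and the other steps only lower it. No minimax theorem, dynamic program or separate analysis of ties is needed. The same lemma yields the probability matching property of the algorithm, and shows that the comb adversary is within $1/6$ of optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In prediction with expert advice, a \emph{player} tries to do nearly as well as the best of $k$ experts. In step $t$ he picks an expert $j(t)$, while an \emph{adversary} picks a gain $g_{it}\in[0,1]$ for every expert $i$. Both choices are then revealed. After $T$ steps the player's \emph{regret} is
\[
\max_{i}\sum_{t=1}^T g_{it}-\sum_{t=1}^T g_{j(t),t}.
\]
In the \emph{geometric horizon model}, a coin tossed before each step ends the game with probability $\delta$. Gravin, Peres and Sivan~\cite{GPS} solved this game for $k=3$. They gave explicit optimal strategies for both sides, and showed that the minimax expected regret is
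\[
R^*=\frac23\cdot\frac{1-\delta}{\sqrt{1-(1-\delta)^2}}.
\]

\paragraph{Question and motivation.}
The solution takes a few lines to state, but its proof in~\cite[Appendix C.3]{GPS} takes several pages. That proof sets up the Bellman equation in four regions, one for each pattern of ties, with six nontrivial moves of the adversary in each. It finds a candidate solution by generating functions and verifies it in four lemmas. We ask for a direct argument, and for one property that explains why all the adversaries listed in~\cite{GPS} are optimal.

\paragraph{Notation.}
Let $G_{it}=g_{i1}+\dots+g_{it}$ be the cumulative gain of expert $i$, and let $\vg_t$ and $\vG_t$ be the vectors of gains and cumulative gains. Unless we say otherwise, the experts are numbered from first place to last, and $d_{ij}$ is the lead of expert $i$ over expert $j$. We use the coordinates
\[
u=d_{12},\qquad v=d_{13}+d_{23}=u+2d_{23},
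\]
so that $0\le u\le v$. We call $u$ \emph{the gap}.

\subsection*{Our contributions}
We prove the whole three-expert theorem of~\cite{GPS}, restated below as Theorem~\ref{thm:main}, from one lemma. The saving has three sources.

\medskip\noindent
\emph{Breaking ties with hindsight:} We analyze a fixed sequence of gains, so we may rank tied experts by the gains they are about to receive. For gains in $\{0,1\}$, the same ranking is then valid before and after the step. This removes all the boundary cases.

\medskip\noindent
\emph{Splitting the regret:} With that ranking, the algorithm's regret in a step is exactly $\frac12\xi^u\Delta u+\frac16\xi^v\Delta v$, where $\xi$ depends only on $\delta$. The two terms have the same form, so one calculation in a single variable handles both.

\medskip\noindent
\emph{Keeping the gap moving:} If the gap changes, then $u$ and $v$ both move by $\pm1$, and both terms telescope. Hence the algorithm has regret exactly $R^*$ on \emph{every} binary sequence whose gap changes in every step. On all other binary sequences its regret is smaller. So an adversary with binary gains is optimal as soon as it favors no expert in expectation and keeps the gap moving, and both conditions can be checked by inspection.

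\medskip
The proof is in Section~\ref{sec:geometric}, and uses only the elementary observations of Section~\ref{sec:prelim}. Section~\ref{sec:further} gives further consequences, on which the proof does not depend.

\paragraph{Comparison with earlier proofs.}
The algorithm, the adversaries, the notion of a balanced adversary and the rounding of fractional gains are taken from~\cite{GPS}; for the reduction to binary gains see also~\cite{LS}. The quantity that telescopes in our proof is the probability of not following the leader. It is a constant multiple of the value function of~\cite{GPS}, and the positivity of~\eqref{eq:stall} below is equivalent to the two inequalities that they check at untied positions. What we add is the short route from these formulas to the theorem. For two experts, writing the regret as a sum against the increments of the gap is a device of Harvey, Liaw, Perkins and Randhawa~\cite{HLPR}. The coordinates $u,v$ with weights $\frac12,\frac16$ are visible in the formulas of~\cite{GPS}, and Kobzar, Kohn and Wang~\cite{KKW1,KKW2} use their analogues for all $k$ to build continuous potentials.

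\paragraph{Related work.}
\textit{Classic works:} Regret minimization goes back to Hannan~\cite{Hannan}, and Cover~\cite{Cover} solved the game with two experts. The multiplicative weights algorithm~\cite{LW,Vovk} is asymptotically optimal when both the horizon and the number of experts grow~\cite{CFHHSW}.

\textit{Recent works:} Abbasi-Yadkori, Bartlett and Gabillon~\cite{ABG} determined the three-expert regret for a fixed horizon $T$ up to $O(\log^2T)$. Drenska and Kohn~\cite{DK} described the limit $\delta\to0$ by a partial differential equation, which they solved for $k=3$. The potentials of~\cite{KKW2} also give the three-expert regret to leading order. The limiting equation was solved for $k=4$ by Bayraktar, Ekren and Zhang~\cite{BEZ}, and for $k=5$ by Calder and Drenska~\cite{CD5} and by Bayraktar, Ekren and Kolliopoulos~\cite{BEK}. For $k\ge6$, no single rank-based adversary is optimal at all positions~\cite{CD6}. These results concern limits or carry error terms. For the exact theorem at fixed $\delta$, the only earlier proof we know is that of~\cite{GPS}.

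\section{Preliminaries}
\label{sec:prelim}
Fix $k=3$ and $\delta\in(0,1)$, and put
\[
q=1-\delta,\qquad s=\sqrt{1-q^2},\qquad \xi=\frac{1-s}{q}=\frac{q}{1+s}\in(0,1).
\]
The two expressions for $\xi$ say that
\begin{equation}
\label{eq:xi}
q\,\xi^{\eps}=1-s\eps\quad\text{for }\eps=\pm1,\qquad\text{and hence}\qquad q(\xi+\xi^{-1})=2 .
\end{equation}

\paragraph{Player and adversary.}
In step $t$ the player chooses a probability vector $\vp_t$, and the adversary chooses a distribution for $\vg_t$. Both choices may depend on the past. Given the past, $j(t)\sim\vp_t$ and $\vg_t$ are drawn independently. We let play go on forever and measure the regret at an independent time $T$, where $\Prob[T\ge t]=q^t$ for $t\ge0$.

\paragraph{Regret.}
Step $t$ counts with probability $q^t$, so the expected regret is
\begin{equation}
\label{eq:regret}
\E\sum_{t\ge1}q^t r_t,\qquad\text{where}\qquad
r_t=\max_i G_{it}-\max_i G_{i,t-1}-\vp_t\cdot\vg_t\in[-1,1].
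\end{equation}
Suppose that an algorithm keeps this at most $R$ against all adversaries, and that an adversary makes it at least $R$ against all algorithms. Then $R$ is both the minimax and the maximin regret, and the two strategies are \emph{optimal}.

\paragraph{Balanced adversary.}
An adversary is \emph{balanced} if it ignores the player's choices and, after every history, gives all three experts the same expected gain. The player's expected gain in the step is then this common value, whichever expert he follows. So all algorithms have the same expected regret against a balanced adversary.

\paragraph{Binary gains.}
As in~\cite{GPS}, the algorithm is specified for gains in $\{0,1\}$ and is extended to other gains by random rounding. Appendix~\ref{app:prelim} contains the standard argument.

\begin{claim}
\label{cl:binary}
Suppose that a rule $\vp_t=\vp(\vG_{t-1})$ satisfies $\sum_t q^tr_t\le R$ on every sequence of gains in $\{0,1\}^3$. Then it extends to an algorithm that satisfies the same bound on every sequence in $[0,1]^3$.
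\end{claim}

\section{Geometric horizon}
\label{sec:geometric}
To \emph{advance} a set of experts is to give them gain $1$ and the others gain $0$. A partition such as $\{1\}\{23\}$ denotes the strategy that advances one of its blocks, chosen uniformly at random.

\begin{theorem}[Gravin, Peres and Sivan~\cite{GPS}]
\label{thm:main}
For three experts and every $\delta\in(0,1)$, the following hold.
\begin{enumerate}
\item The minimax regret is $R^*=\frac{2q}{3s}$, which is asymptotic to $\frac23\frac1{\sqrt{2\delta}}$ as $\delta\to0$.
\item It is optimal for the player to follow the first, second and third expert with probabilities
\begin{equation}
\label{eq:alg}
p_1=1-\frac{\xi^u}{2}-\frac{\xi^v}{6},\qquad
p_2=\frac{\xi^u}{2}-\frac{\xi^v}{6},\qquad
p_3=\frac{\xi^v}{3}.
\end{equation}
\item It is optimal for the adversary to play, in every step,
\begin{enumerate}
\item any mixture of $\{1\}\{23\}$ and $\{13\}\{2\}$, if $0\le d_{12}<d_{13}$;
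\item any mixture of $\{1\}\{23\}$ and $\{1\}\{2\}\{3\}$, if $0<d_{12}=d_{13}$;
\item $\{1\}\{2\}\{3\}$, if $0=d_{12}=d_{13}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Note that $p_1-p_2=1-\xi^u$ and $p_2-p_3=(\xi^u-\xi^v)/2$. Thus~\eqref{eq:alg} is a probability vector that gives tied experts equal weight, and the algorithm does not depend on how ties are ranked.

Run this algorithm on any fixed sequence of binary gains. Let $u_t,v_t$ be the coordinates after step $t$, and let
\[
\Phi_t=\tfrac12\xi^{u_t}+\tfrac16\xi^{v_t}
\]
be the corresponding value of $1-p_1$.

\begin{lemma}
\label{lem:step}
The slack $\sigma_t=\Phi_{t-1}-q\Phi_t-s\,r_t$ is zero if step $t$ changes the gap, and is positive otherwise.
\end{lemma}

\begin{proof}
Rank the experts by $\vG_{t-1}$, breaking ties in favor of those who gain in step $t$. An expert who trails another does so by at least $1$ and cannot overtake him in one step. So this ranking also sorts $\vG_t$. Write $g_i=g_{it}$, $u=u_{t-1}$ and $v=v_{t-1}$. The maximum increases by $g_1$, and the increments of $u$ and $v$ are
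\[
a=g_1-g_2,\qquad b=g_1+g_2-2g_3 .
\]
By~\eqref{eq:alg},
\[
r_t=p_2(g_1-g_2)+p_3(g_1-g_3)=\tfrac12\xi^u a+\tfrac16\xi^v b,
\]
and therefore
\[
\sigma_t=\tfrac12\xi^u h(a)+\tfrac16\xi^v h(b),\qquad\text{where}\quad h(z)=1-q\xi^z-sz.
\]
For $\eps=\pm1$, equation~\eqref{eq:xi} gives $s\eps=1-q\xi^\eps$ and $q\xi^{2\eps}=2\xi^\eps-q$. Hence
\[
h(\eps)=0,\qquad h(0)=\delta,\qquad h(2\eps)=-\delta(1+2\xi^\eps).
\]

If the gap changes, then $g_1+g_2=1$. Both $a$ and $b$ are then $\pm1$, so $\sigma_t=0$.

If the gap does not change, then $a=0$ and $b$ is even. Either $b=0$ and $\sigma_t=\delta\Phi_{t-1}>0$, or $b=2\eps$ and
\begin{equation}
\label{eq:stall}
\sigma_t=\frac{\delta}{6}\left(3\xi^u-\xi^v-2\xi^{v+\eps}\right).
\end{equation}
Here $v\ge u$ and $v+2\eps=v_t\ge u_t=u$, so $v+\eps>u$. Since $\xi<1$, we get $\sigma_t>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply $s\,r_t=\Phi_{t-1}-q\Phi_t-\sigma_t$ by $q^t/s$ and sum over $t\ge1$. The terms in $\Phi$ telescope, and $\Phi_t$ is bounded, so
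\begin{equation}
\label{eq:sum}
\sum_{t\ge1}q^tr_t=\frac qs\,\Phi_0-\frac1s\sum_{t\ge1}q^t\sigma_t .
\end{equation}
Since $\Phi_0=\frac23$, the first term on the right is $R^*$. By the lemma and Claim~\ref{cl:binary}, the algorithm has regret at most $R^*$ against every adversary.

Now take an adversary from part~3. It is balanced, because a uniformly random block of a partition is equally likely to contain each expert. It also changes the gap in every step. In (a), experts $1$ and $2$ stay on top and exactly one of them advances. In (b), the move $\{1\}$ widens the gap and the other moves narrow it. In (c), every move opens a gap. So all $\sigma_t$ vanish, and by~\eqref{eq:sum} the algorithm~\eqref{eq:alg} has regret exactly $R^*$ against this adversary. By balance, so does every other algorithm.

Both strategies are therefore optimal and the value is $R^*$. Its asymptotics follow from $s=\sqrt{2\delta-\delta^2}$.
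\end{proof}

\paragraph{Other starting positions.}
The proof applies unchanged to any integer vector $\vG_0$, with regret measured by~\eqref{eq:regret}. The value is then $\frac qs\Phi_0=\frac{q}{2s}\left(\xi^{u_0}+\frac13\xi^{v_0}\right)$, which is the full value function found in~\cite{GPS}.

\section{Connections to probability matching and the comb adversary}
\label{sec:further}
Two more three-expert results of~\cite{GPS} follow quickly from Lemma~\ref{lem:step}. The proofs for this section are in Appendix~\ref{app:further}.

\paragraph{Probability matching.}
Declare the \emph{winner} to be the expert with the largest cumulative gain at time $T$, with ties broken uniformly at random.

\begin{theorem}
\label{thm:matching}
Start from any integer position, and let the gains be set by an adversary from Theorem~\ref{thm:main}. Suppose that its mixing weights depend only on the $d_{ij}$, and that it ranks tied experts uniformly at random in each step. Then~\eqref{eq:alg} assigns to each expert his probability of being the winner.
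\end{theorem}

\paragraph{The comb adversary.}
The comb adversary plays $\{13\}\{2\}$ at every position. Gravin, Peres and Sivan show that its regret is asymptotic to $R^*$ as $\delta\to0$, by studying a random walk between two movable walls. Identity~\eqref{eq:sum} gives this with a uniform error bound.

\begin{theorem}
\label{thm:comb}
For every $\delta\in(0,1)$, the expected regret of any algorithm against the comb adversary lies between $R^*-\frac16$ and $R^*$.
\end{theorem}

\paragraph{Interpretation as a perturbed leader.}
Finally, the probabilities~\eqref{eq:alg} describe an instance of following the perturbed leader~\cite{Hannan,KV}. A different representation by exponential variables, for the limiting value function, appears in~\cite[Remark 2.9]{CD6}.

\begin{fact}
\label{fact:ftpl}
Let $Z_1,Z_2,Z_3$ be independent, with $\Prob[Z_i>x]=\xi^x$ for real $x\ge0$. At position $\vG$, the expert who maximizes $G_i-Z_i$ has distribution~\eqref{eq:alg}.
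\end{fact}

\appendix
\section{Proof from Section~\ref{sec:prelim}}
\label{app:prelim}
\begin{proof}[Proof of Claim~\ref{cl:binary}]
Fix a sequence of gains in $[0,1]^3$. Let $\hat g_{it}\in\{0,1\}$ be independent with means $g_{it}$, and let $\hat\vG_t$ be their cumulative sums. The extended algorithm plays $\vp_t=\E\,\vp(\hat\vG_{t-1})$. This depends only on the past gains, and agrees with the original rule on binary sequences. By independence and by convexity of the maximum,
\[
\vp_t\cdot\vg_t=\E\bigl[\vp(\hat\vG_{t-1})\cdot\hat\vg_t\bigr]
\qquad\text{and}\qquad
\max_iG_{in}\le\E\max_i\hat G_{in}.
\]
So $\sum_{t\le n}r_t\le\E\sum_{t\le n}\hat r_t$ for every $n$, where $\hat r_t$ refers to the original rule on the rounded sequence. Averaging over $n=T$ gives $\sum_tq^tr_t\le\E\sum_tq^t\hat r_t\le R$.
\end{proof}

\section{Proofs from Section~\ref{sec:further}}
\label{app:further}
\begin{proof}[Proof of Theorem~\ref{thm:matching}]
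In this proof $i$ is the name of an expert rather than his rank. Let $\pi_i(\vG)$ be the probability that the algorithm follows $i$ at position $\vG$, and let $w_i(\vG)$ be the probability that $i$ wins if the game ends there. It suffices to show that
\begin{equation}
\label{eq:matching}
\pi_i(\vG_0)=\delta\,w_i(\vG_0)+q\E\pi_i(\vG_1)
\end{equation}
for every $\vG_0$, since iterating gives $\pi_i(\vG_0)=\sum_{t\ge0}\delta q^t\E w_i(\vG_t)=\E w_i(\vG_T)$.

If $i$ is alone in first place, then $r_1=g_{i1}-\vp_1\cdot\vg_1$ has mean zero by balance. Since $\sigma_1=0$, we get $\Phi_0=q\E\Phi_1$. This is~\eqref{eq:matching}, because $\pi_i=1-\Phi$ both before and after the step.

If $i$ is alone in last place, then $\pi_i=\xi^v/3$ both before and after the step. The increment $\sum_jg_{j1}-3g_{i1}$ of $v$ has mean zero by balance, and it is $\pm1$ because the gap changes. So~\eqref{eq:matching} follows from $q(\xi+\xi^{-1})=2$.

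The remaining experts all have the same cumulative gain, so by symmetry each side of~\eqref{eq:matching} is constant on them. Each side sums to $1$ over all three experts, so the two constants agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comb}]
The comb adversary is balanced, so we may compute its regret from~\eqref{eq:sum}. It changes the gap unless $d_{23}=0$ and it advances $\{13\}$. In each step this event has probability at most $\frac12$. When it occurs, \eqref{eq:stall} applies with $v=u$ and $\eps=1$, and gives $\sigma_t=\frac\delta3\xi^u(1-\xi)$. So the regret falls short of $R^*$ by
\[
0\le\frac1s\sum_{t\ge1}q^t\E\sigma_t\le\frac1s\cdot\frac q\delta\cdot\frac{\delta(1-\xi)}6=\frac{s-\delta}{6s}<\frac16 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:ftpl}]
Expert $3$ can come first only if $Z_1>d_{13}$ and $Z_2>d_{23}$, which has probability $\xi^v$. Given this event, the three perturbed scores are independent and identically distributed, by memorylessness. So each of the orders $3,1,2$ and $3,2,1$ has probability $\xi^v/6$, and expert $3$ comes first with probability $p_3$. In the same way, expert $2$ beats expert $1$ with probability $\xi^u/2$. Subtracting the probability of the order $3,2,1$ shows that he comes first with probability $p_2$.
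\end{proof}

\end{document}
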